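# EQUATIONS OF THE CENTRAL PATH IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central path of a semidefinite program lies on an affine algebraic curve. For arbitrary constraint matrices with a bounded, strictly feasible region, and for generic right hand side and cost, we show that the prime ideal of this curve is generated by the constraints and the maximal minors of one explicit matrix. In linear programming such equations come from the ideal of the central sheet, which is Cohen–Macaulay and has generators of low degree. Both properties fail for $n\times n$ matrices. The worst-case degree of the generators is $2^{2^{\Theta(n^2)}}$, and it is $2^{2^{\Omega(n)}}$ already for matrix completion problems and for Gaussian graphical models. For generic constraints and large $n$, the central sheet is Cohen–Macaulay exactly when it has dimension at most five or codimension at most three.

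## 1. Introduction

Let $\mathbb S^n$ be the space of complex symmetric $n\times n$ matrices, with the pairing $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $N_c=\binom{c+1}{2}$ and $N=N_n$. Real matrices $A_1,\dots,A_d,C\in\mathbb S^n$ and a vector $\mathbf b\in\mathbb R^d$ specify a semidefinite program:

$$\text{Maximize }\langle C,X\rangle\ \text{ subject to }\ \langle A_i,X\rangle=b_i\ \ (i=1,\dots,d)\ \text{ and }\ X\succeq0. \tag{1}$$

Our standing assumptions are that the $A_i$ are linearly independent, that $d<N$, and that (1) has a positive definite feasible point. We also assume that the span $\mathcal A$ of the $A_i$ contains a positive definite matrix, so the feasible region is bounded.

For $\mu>0$, let $X^*(\mu)$ be the feasible matrix that maximizes $\langle C,X\rangle+\mu\log\det X$. These matrices form the *central path*. Lagrange multipliers give

$$X^*(\mu)\cdot\Big(\sum_i y_iA_i-C\Big)=\mu I. \tag{2}$$

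If a subspace $\mathcal L\subset\mathbb S^n$ contains an invertible matrix, let $\mathcal L^{-1}\subset\mathbb S^n$ be the Zariski closure of the set of inverses of its invertible elements. We denote its prime ideal by $J_{\mathcal L}$ and its coordinate ring by $R_{\mathcal L}$. By (2), the central path lies in $\mathcal L^{-1}$ for $\mathcal L=\mathcal A+\mathbb CC$. This affine cone of dimension $d+1$ is the *central sheet*.

Bayer and Lagarias [2] asked for the equations of the central path of a linear program. De Loera and Sturmfels [7] found them for arbitrary constraints and generic right hand side and cost; see also their article with Vinzant [8]. The solution rests on a theorem of Proudfoot and Speyer [19]. For a space $\mathcal L$ of diagonal matrices, the ring $R_{\mathcal L}$ is Cohen–Macaulay, and its relations are generated by circuit polynomials of degree less than $n$. The notes [7] propose extending the description of this ideal to semidefinite programming.

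The same ideal appears in statistics. Sturmfels and Uhler [20, Question 1] asked for the generators of $J_{\mathcal L}$. They also stated, in the proof of [20, Theorem 2.3], that $J_{\mathcal L}$ is Cohen–Macaulay for generic $\mathcal L$. Generators are known for pencils [10], and for the Gaussian models of block graphs [17] and cycles [6]. In all these cases they have degree at most three. Hoşten, Shankar and Torres [12] identified the degree of the generic semidefinite central path with a maximum likelihood degree.

We show that the answer to the Bayer–Lagarias problem extends to semidefinite programming, but the Proudfoot–Speyer theorem does not. After an example in Section 2, we prove in Section 3 that, for generic $\mathbf b$ and $C$, the ideal of the central path is generated by the constraints and by explicit determinants of degree $d+1$ (Theorem 2). In Section 4 we show that the ideal of the central sheet can require generators of degree $2^{2^{\Omega(n^2)}}$, even for generic $C$. This is optimal up to the constant (Theorem 7). A doubly exponential bound also holds for the vanishing ideals of undirected Gaussian graphical models (Theorem 6). In Section 5 we determine, for large $n$, which generic central sheets are Cohen–Macaulay (Theorem 14). Very few are. This refutes the Cohen–Macaulay assertion in [20], though not the theorem on degrees in whose proof it occurs.

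## 2. A Curve of Degree 21 in a Quartic Spectrahedron

Equation (2) is a linear dependence among $d+2$ square matrices. Writing each of them as a column of length $n^2$, we obtain the matrix

$$M(X)=\big(\,I\ \big|\ XA_1\ \big|\ \cdots\ \big|\ XA_d\ \big|\ XC\,\big). \tag{3}$$

Its maximal minors are forms of degree $d+1$ that vanish on the central sheet. For diagonal matrices they are determinants of the kind used in [7, §2].

Take $n=4$, $d=5$ and generic data. The feasible region has dimension five, and the central path has degree 21 by [12, 20]. The matrix $M(X)$ has format $16\times7$. We shall see that its sextic minors, together with the five constraints, generate the prime ideal of the curve.

Now consider the sheet. Here $\dim\mathcal L=6$, and $R_{\mathcal L}$ is the algebra generated by the entries of $Y^{-1}$, regarded as functions of $Y\in\mathcal L$. We use *Jacobi's identity*: up to sign, the $c\times c$ minors of $Y^{-1}$ are the $(n-c)\times(n-c)$ minors of $Y$ divided by $\det Y$.

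The space $\mathcal L$ contains no matrix of rank one, so the $2\times2$ minors of $Y$ have no common zero in $\mathbb P(\mathcal L)$. It follows that $g/\det Y$ is integral over $R_{\mathcal L}$ for every quadratic form $g$ on $\mathcal L$. These forms make up a space of dimension 21, whereas the minors span at most 20 dimensions. We prove in Section 5 that $g/\det Y\notin R_{\mathcal L}$ when $g$ is outside that span, and that $\mathcal L^{-1}$ is smooth in codimension one. Hence this central sheet is neither normal nor Cohen–Macaulay.

## 3. The Ideal of the Central Path

The matrices of corank $c$ form a smooth *rank stratum* of codimension $N_c$ in $\mathbb S^n$. Its conormal space at $X$ is $\{Y\in\mathbb S^n:XY=0\}$.

The equations $XY=tI$ were studied by Kotzev [14] and Cid-Ruiz [4]. We need only the following property. Its proof is the tangent space computation familiar from the theory of strict complementarity [1].

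**Lemma 1.** *Let $U\subset\mathbb S^n$ be a smooth irreducible locally closed subvariety of dimension $m$ that is transversal to every rank stratum. Then the scheme*
$$W_U=\{(X,Y,t)\in U\times\mathbb S^n\times\mathbb C\ :\ XY=tI\}$$
*is irreducible of dimension $m+1$. It is smooth outside the closed subset where $\operatorname{rank}X+\operatorname{rank}Y<n$, and that subset has dimension at most $m-1$.*

*Proof.* Where $t\ne0$ we have $Y=tX^{-1}$, so this open set is smooth and irreducible of dimension $m+1$. Now let $t=0$. The matrices $X\in U$ of corank $c$ depend on at most $m-N_c$ parameters, and $Y$ ranges over a copy of $\mathbb S^c$. Thus $\{t=0\}$ has dimension $m$. The pairs whose ranks add up to $n$ are dense in it, and the remaining pairs form a set of dimension at most $m-1$.

A pair with $XY=0$ whose ranks add up to $n$ can be brought to the form $X=\operatorname{diag}(I,0)$, $Y=\operatorname{diag}(0,I)$ by a change of basis. The tangent space of $W_{\mathbb S^n}$ at this point is given, in block notation, by
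$$\dot Y_{11}=\dot tI,\qquad \dot X_{22}=\dot tI,\qquad \dot X_{12}+\dot Y_{12}=0 .$$
It has dimension $N+1$. The point is a limit of the points $(\operatorname{diag}(I,tI),\operatorname{diag}(tI,I),t)$ with $t\neq0$. Hence $W_{\mathbb S^n}$ is smooth of dimension $N+1$ there.

The projection of this tangent space to $\dot X$ contains the tangent space $\{\dot X_{22}=0\}$ of the rank stratum. So the projection is transversal to $U$, and $W_U$ is smooth of dimension $m+1$ at our point. In particular, the point lies in the closure of $\{t\ne0\}$ in $W_U$. This proves irreducibility. ☐

**Theorem 2.** *Fix any constraint matrices that satisfy the standing assumptions. For generic $\mathbf b$, and then generic $C$, the Zariski closure of the central path in $\mathbb S^n$ is a smooth irreducible curve. Its prime ideal is generated by the $d$ polynomials $\langle A_i,X\rangle-b_i$ and the maximal minors of $M(X)$.*

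*Proof.* Let $U$ be the complex affine space defined by the constraints, and put $m=N-d$. By generic smoothness we may assume that $U$ is transversal to all rank strata and to the smooth variety $\{Y^{-1}:Y\in\mathcal A\text{ invertible}\}$. The first condition says

$$X\in U,\quad Y\in\mathcal A,\quad XY=0\qquad\Longrightarrow\qquad Y=0. \tag{4}$$

Projectivizing $W_U$, we obtain
$$V=\{(X,[t:Y])\in U\times\mathbb P(\mathbb C\oplus\mathbb S^n)\ :\ XY=tI\}.$$
By Lemma 1, this scheme is irreducible of dimension $m$. Its singular locus lies in $\{t=0\}$ and has dimension at most $m-2$.

The $m$ coordinates of $Y$ modulo $\mathcal A$ define a linear system on $V$. By (4), every base point has $t\neq0$. Thus the base points are the invertible $X\in U$ with $X^{-1}\in\mathcal A$. By the second transversality condition they are finite in number, and the $m$ sections give local coordinates at each of them. At least one base point exists, namely the analytic center of the feasible region.

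Let $\Gamma\subset V$ be the subscheme defined by $Y\in\mathcal A+\mathbb CC$. It is the intersection of $m-1$ general members of our linear system. Therefore it misses the singular locus of $V$. It is a smooth curve, by Bertini's Theorem away from the base points and by the local coordinates at those points.

To see that $\Gamma$ is irreducible, blow up the base points in the smooth locus of $V$. This gives a morphism from a smooth irreducible variety to $\mathbb P^{m-1}$ with general fiber $\Gamma$. Each exceptional divisor is a section. So the generic fiber is smooth, is connected, and has a rational point. Hence it is geometrically irreducible.

We next claim that $M(X)$ has rank at least $d+1$ for every $X\in U$. Its kernel is identified with the space of pairs $(t,Y)$ satisfying $XY=tI$ and $Y\in\mathcal A+\mathbb CC$. Suppose that this space has dimension at least two. Then it contains a nonzero pair with $t=0$. So $X$ is singular, and all pairs have $t=0$. Some nonzero pair has $Y\in\mathcal A$, and this contradicts (4).

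Locally on $U$, row and column operations therefore turn $M(X)$ into the direct sum of $I_{d+1}$ and a single column. The entries of that column generate the ideal of maximal minors. The same normal form shows that $\Gamma$ projects isomorphically onto the subscheme of $U$ they define. Hence the ideal in the theorem is the prime ideal of a smooth curve. That curve contains the central path, which is an infinite set because $C\notin\mathcal A$. ☐

## 4. The Ideal of the Central Sheet

For an ideal $J$, let $\operatorname{maxdeg}J$ be the least $\delta$ such that $J$ is generated by polynomials of degree at most $\delta$. Our lower bounds start from the following result of Bayer and Stillman [3], which builds on Mayr and Meyer [15].

> For every $r$ there are $O(r)$ polynomials $f_1,f_2,\ldots$ in $\nu=O(r)$ variables $x_1,\dots,x_\nu$, each a monomial or a difference of two monomials of degree $O(1)$, whose syzygy module is not generated by vectors with entries of degree less than $2^{2^r}$.

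The idea of turning such syzygies into generators of a prime ideal, by means of an algebra of Rees type, is due to McCullough and Peeva [16]. Our task is to find such a prime ideal inside $J_{\mathcal L}$. The tool is the Schur complement, which describes marginalization in Gaussian models.

Write matrices in block form $Y=\begin{pmatrix}Y_1&Y_2\\Y_2^T&Y_3\end{pmatrix}$ with $Y_1\in\mathbb S^{p+q}$. We call $\mathcal L$ *split* if the blocks $Y_1,Y_2,Y_3$ range independently over three linear spaces.

**Lemma 3.** *Let $\pi:\mathbb S^{p+q}\to\mathbb C^s$ be a linear surjection that depends only on the upper right $p\times q$ block. Let $V\subset\mathbb C^s$ be an irreducible cone with prime ideal $\mathfrak p$. Suppose that $\mathcal L$ is split and that the Schur complements $Y_1-Y_2Y_3^{-1}Y_2^T$, for $Y\in\mathcal L$ with $Y_3$ invertible, form a dense subset of $\pi^{-1}(V)$. Then*
$$\operatorname{maxdeg}J_{\mathcal L}\ \ge\ \tfrac12\operatorname{maxdeg}\mathfrak p .$$

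*Proof.* The irreducible variety $\pi^{-1}(V)$ contains $I$, so a general $Y\in\mathcal L$ is invertible. If $S$ is its Schur complement, then the upper left block $X_1$ of $X=Y^{-1}$ equals $S^{-1}$. Since $\mathcal L$ is split, $\mathcal L^{-1}$ is invariant under congruence by $\operatorname{diag}(I,\epsilon I)$. Letting $\epsilon\to0$ and using density, we find that $\operatorname{diag}(S^{-1},0)\in\mathcal L^{-1}$ for every invertible $S\in\pi^{-1}(V)$.

Choose a $p\times q$ matrix $B$, linear in $w\in\mathbb C^s$, so that the following matrix satisfies $\pi(S(w))=w$:
$$S(w)=\begin{pmatrix}I+BB^T&B\\B^T&I\end{pmatrix},\qquad S(w)^{-1}=\begin{pmatrix}I&-B\\-B^T&I+B^TB\end{pmatrix}.$$
The map $\psi(w)=\operatorname{diag}(S(w)^{-1},0)$ is polynomial of degree two, and it sends $V$ into $\mathcal L^{-1}$. Hence $\psi^*(J_{\mathcal L})\subseteq\mathfrak p$.

Conversely, let $h\in\mathfrak p$ be homogeneous. The polynomial $h(\pi(\operatorname{adj}X_1))$ lies in $J_{\mathcal L}$. Its pullback is $h$, because $\det S(w)=1$. So the pullbacks of any generators of $J_{\mathcal L}$ generate $\mathfrak p$. ☐

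A generic cost matrix destroys the block structure. The next lemma shows that the lower bound survives.

**Lemma 4.** *Let $\mathcal L\subset\mathbb S^n$ contain an invertible matrix, and let $C\in\mathbb S^{n+2}$ satisfy $C_{12}\ne0$. Let $\mathcal L^+$ be spanned by $C$ and all $\operatorname{diag}(z_1,z_2,Y)$ with $z_1,z_2\in\mathbb C$ and $Y\in\mathcal L$. Then $\operatorname{maxdeg}J_{\mathcal L^+}\ge\operatorname{maxdeg}J_{\mathcal L}$.*

*Proof.* The substitution $X=\operatorname{diag}(1,1,X')$ maps $J_{\mathcal L^+}$ into $J_{\mathcal L}$. It suffices to show that this map is onto.

Suppose that $X$ is the inverse of $zC+\operatorname{diag}(z_1,z_2,Y)$. Then $z(CX)_{11}+z_1X_{11}=1$ and $z(CX)_{12}+z_1X_{12}=0$. These equations give
$$z\Delta=X_{12},\qquad\text{where }\ \Delta=(CX)_{11}X_{12}-(CX)_{12}X_{11}.$$
Our substitution sends $\Delta$ to the nonzero constant $-C_{12}$. In particular, $\Delta\notin J_{\mathcal L^+}$.

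Now regard $z=X_{12}/\Delta$ as a rational function of $X$. At a general point of $(\mathcal L^+)^{-1}$, the matrix $\operatorname{adj}(I-zXC)X$ is a scalar multiple of $\operatorname{diag}(z_1,z_2,Y)^{-1}$. Given a homogeneous $F\in J_{\mathcal L}$, evaluate $F$ at the lower right $n\times n$ block of this matrix and clear the powers of $\Delta$. The result lies in $J_{\mathcal L^+}$. Our substitution sends $z$ to $0$, so it sends this polynomial to a nonzero scalar multiple of $F$. ☐

We now rewrite the polynomials $f_i$ in a convenient form. Put $x_0=1$, and let $\mathcal M$ be the set of monomials that divide a term of some $f_i$. A *rule* is a triple $j=(a,u,v)$ from the following list:

- the triple $(0,u,u)$ for each $u\in\mathcal M$;
- one triple $(a,u,v)$ with $a\geq1$ and $v=x_au$, for each $v\in\mathcal M\setminus\{1\}$;
- a *final* rule $(0,u,v)$ for each $f_i=u-v$, where $v=0$ if $f_i$ is a monomial.

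There are $O(r)$ rules. Take the free $\mathbb C[x]$-module with basis $y_u,y'_u$ for $u\in\mathcal M$ and $s_j,s'_j$ for the rules $j$. Set $y'_0=0$. Each rule $j=(a,u,v)$ gives three elements:

$$s_j+y_u,\qquad s'_j+y'_v,\qquad x_as_j+s'_j. \tag{5}$$

**Lemma 5.** *The syzygy module of the elements (5) is not generated by vectors with entries of degree less than $2^{2^r}$.*

*Proof.* Modulo the first two elements of a rule, the third equals $-(x_ay_u+y'_v)$. Omit from (5) the third element of each final rule. By successive elimination, the remaining elements together with $y_1$ form a basis of the free module. Modulo the remaining elements we have $y_u=-y'_u=u\,y_1$, and the omitted elements become $-f_iy_1$. Hence projection onto the omitted coordinates maps the syzygies of (5) onto the syzygies of the $f_i$. ☐

We pass from syzygies to prime ideals as follows. Let $g_1,g_2,\ldots$ be forms of a common bidegree in two sets of variables $\xi$ and $\eta$, with positive degree in $\eta$. The closure of the set of points $(\xi,g(\xi,\eta))$ is an irreducible cone. Its prime ideal $\mathfrak p$ is graded by the degree in the $g$-coordinates. The part of degree zero vanishes, and the part of degree one is the module of syzygies of the $g_i$ over $\mathbb C[\xi]$. Therefore

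$$\text{these syzygies are generated in degrees less than }\operatorname{maxdeg}\mathfrak p. \tag{6}$$

For a graph $G$ on $n$ vertices, let $\mathcal L_G\subset\mathbb S^n$ consist of the matrices whose off-diagonal entries vanish at the non-edges. Then $J_{\mathcal L_G}$ is the vanishing ideal of the *Gaussian graphical model* of $G$. Programs (1) with $\mathcal A=\mathcal L_G$ are *matrix completion problems*: they prescribe the entries of $X$ on the diagonal and on the edges.

**Theorem 6.** *There is a constant $\varepsilon>0$ such that, for all large $n$, some graph $G$ on $n$ vertices satisfies*
$$\operatorname{maxdeg}J_{\mathcal L_G}\ \ge\ 2^{2^{\varepsilon n}}.$$
*The same bound holds for the ideal of the central sheet of its matrix completion problem, for every cost matrix with $C_{12}\ne0$.*

*Proof.* The graph has row vertices, column vertices, and three hidden vertices. Each row or column vertex carries a vector with three coordinates, whose nonzero entries are distinct indeterminates:
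$$\begin{array}{ll}
\text{rows:}&(\alpha_a,\beta_a,0),\quad(\gamma_u,0,y_u),\quad(0,\gamma'_v,y'_v),\quad(0,0,\tau_3),\\[2pt]
\text{columns:}&(s_j,s'_j,\sigma_j),\quad(\tau_1,0,0),\quad(0,\tau_2,0).
\end{array}$$
Here $0\le a\le\nu$, $u\in\mathcal M$, $v\in\mathcal M\cup\{0\}$, and $j$ runs over the rules. As before, $y'_0=0$.

Let $\Omega$ be the set of row-column pairs whose inner products are $\tau_1\alpha_a$, $\tau_2\beta_a$, $\tau_1\gamma_u$, $\tau_2\gamma'_v$, $\tau_3\sigma_j$ and, for each rule $j=(a,u,v)$,

$$\gamma_us_j+\sigma_jy_u,\qquad \gamma'_vs'_j+\sigma_jy'_v,\qquad \alpha_as_j+\beta_as'_j. \tag{7}$$

Join any two non-hidden vertices unless they form a pair in $\Omega$. Join the $h$-th hidden vertex to those vertices whose vector has a nonzero $h$-th coordinate. The resulting graph $G$ has $O(r)$ vertices.

The space $\mathcal L_G$ is split, where $Y_3$ is the diagonal $3\times3$ block of the hidden vertices and the rows of $Y_2$ are our vectors. Let $\pi$ extract the entries in $\Omega$. The entries of the Schur complement outside $\Omega$ are free. Those in $\Omega$ are the inner products above, once we absorb $-Y_3^{-1}$ into the column vectors.

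We may multiply the $h$-th coordinate of all row vectors by a scalar and divide that of all column vectors by the same scalar. In this way we normalize $\tau_1=\tau_2=\tau_3=1$. So Lemma 3 applies to the cone of points $(\xi,g)$, where $\xi=(\alpha,\beta,\gamma,\gamma',\sigma)$ and $g$ is the list (7).

It remains to compare the syzygies of (7) and (5). Invert the variables $\alpha_0,\beta_a,\gamma_u,\gamma'_v,\sigma_j$. Put $\kappa=\alpha_0/\beta_0$ and $x_a=\alpha_a/(\kappa\beta_a)$, so that $x_0=1$. The localized ring is a Laurent polynomial ring over $\mathbb C[x]$ in the inverted variables. The elements (7) are now
$$\frac{\gamma_u\sigma_j}{\kappa}\Big(\frac{\kappa s_j}{\sigma_j}+\frac{\kappa y_u}{\gamma_u}\Big),\qquad
\gamma'_v\sigma_j\Big(\frac{s'_j}{\sigma_j}+\frac{y'_v}{\gamma'_v}\Big),\qquad
\beta_a\sigma_j\Big(x_a\frac{\kappa s_j}{\sigma_j}+\frac{s'_j}{\sigma_j}\Big).$$
These are unit multiples of the elements (5), written in a rescaled basis.

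Syzygies commute with localization and with adjoining Laurent variables. Hence setting the inverted variables to $1$ sends generators of the syzygies of (7) to generators of the syzygies of (5). This does not increase degrees. By Lemma 5, statement (6) and Lemma 3, we get $\operatorname{maxdeg}J_{\mathcal L_G}\ge\frac12\,2^{2^r}$.

Finally, add isolated vertices to reach $n$ vertices, and label two of them $1$ and $2$. This adds only linear generators to the ideal. The claim about the central sheet follows from Lemma 4. ☐

With general constraint matrices, the system (5) fits into matrices of size $O(\sqrt r)$.

**Theorem 7.** *Every $\mathcal L\subset\mathbb S^n$ that contains an invertible matrix satisfies $\operatorname{maxdeg}J_{\mathcal L}\le2^{2^{O(n^2)}}$. Conversely, there is a constant $\varepsilon>0$ with the following property. For all large $n$, there are integer constraint matrices satisfying the standing assumptions such that*
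$$\operatorname{maxdeg}J_{\mathcal A+\mathbb CC}\ \ge\ 2^{2^{\varepsilon n^2}}\qquad\text{whenever }C_{12}\ne0 .$$

*Proof.* The ideal $J_{\mathcal L}$ is obtained by eliminating $Y$ from the equations $XY=I$ and $Y\in\mathcal L$. These have degree at most two in $2N$ unknowns. By Dubé's theorem [9], such a system has a Gröbner basis of degree $2^{2^{O(N)}}$ for every term order. This gives the upper bound.

For the lower bound, regard $x_0$ as a variable and homogenize (5):

$$x_0s_j+x_0y_u,\qquad x_0s'_j+x_0y'_v,\qquad x_as_j+x_0s'_j. \tag{8}$$

Setting $x_0=1$ maps the syzygies of (8) onto those of (5).

Choose $p=O(\sqrt r)$ so that $p^2$ exceeds both $\nu$ and the number of basis elements $s_j,s'_j,y_u,y'_u$. Assign to each basis element its own cell $(i,l)$ in a $p\times p$ array, and replace that element by the product $\rho_i\eta_l$ of two new variables. These products are linearly independent over $\mathbb C[x_0,\dots,x_\nu]$. So the resulting list $g(x,\rho,\eta)$ of cubics has the same syzygies as (8).

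We define three $p\times p$ matrices. All entries of $T_0$ equal $x_0$. For each rule $j=(a,u,v)$, the matrix $T_1$ has $x_a$ in the cell of $s_j$. The matrix $T_2$ lists $x_0,\dots,x_\nu$. Unspecified entries are zero. Put
$$T=\operatorname{diag}(T_0,T_1,T_2),\qquad D_1=\operatorname{diag}(\rho,\rho,\tau I_p),\qquad D_2=\operatorname{diag}(\eta,\eta,\tau I_p).$$
Each $\tau^2x_a$, and each term in (8), is an entry of $D_1TD_2$. This defines a linear map $\pi$ with $\pi(D_1TD_2)=(\tau^2x,g)$. We take the terms $x_as_j$ in the third column of (8) from the second block, and all other terms of (8) from the first block. The coordinates of $\pi$ are then linearly independent, so $\pi$ is surjective.

Let $D=\operatorname{diag}(D_1,D_2)$ and $\widehat T=\begin{pmatrix}0&T\\T^T&0\end{pmatrix}$. Consider the linear space $\mathcal L\subset\mathbb S^{18p}$ of all matrices
$$\begin{pmatrix}Y_1&D&0\\D&0&\lambda I\\0&\lambda I&\widehat T\end{pmatrix},$$
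where $x,\rho,\eta,\tau,\lambda$ are arbitrary and the upper right $3p\times3p$ block of $Y_1\in\mathbb S^{6p}$ lies in $\ker\pi$. This space is split. The Schur complement is $Y_1+\lambda^{-2}D\widehat TD$.

The factors $\lambda$ and $\tau$ can be absorbed into $x$ and $\rho$. So Lemma 3 applies to the cone of points $(x,g)$. As before, we obtain $\operatorname{maxdeg}J_{\mathcal L}\ge\frac12\,2^{2^r}$.

Apply Lemma 4 with a positive definite integer matrix in the role of $C$. Then adjoin free diagonal entries to reach size $n$, two of them in the first two positions. This gives a space $\mathcal A$, defined over $\mathbb Q$, that contains a positive definite matrix. We can take $r=\Omega(n^2)$, and a second application of Lemma 4 completes the proof. ☐

## 5. Singularities of the Generic Central Sheet

In this section $n\ge3$, and $\mathcal L$ is a generic subspace of dimension $e$ and codimension $k=N-e$. For a central sheet we have $e=d+1$.

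Put $\mathbb P=\mathbb P(\mathcal L)$, let $f$ be the determinant on $\mathcal L$, and let $\Sigma_c\subset\mathbb P$ be the locus of corank at least $c$. By Bertini's Theorem, $\mathcal L\setminus\{0\}$ is transversal to the rank strata. Thus $\Sigma_c$ has codimension $N_c$, and it is empty if $N_c\ge e$. Near a point of corank $c$, the matrix $Y$ is congruent to the direct sum of an invertible matrix and a $c\times c$ matrix whose distinct entries are part of a system of local coordinates.

**Lemma 8.** *The variety $\mathcal L^{-1}$ is smooth in codimension one. Hence, if $R_{\mathcal L}$ is Cohen–Macaulay, then it is normal.*

*Proof.* Apply Lemma 1 to $\mathcal L\setminus\{0\}$, with the roles of $X$ and $Y$ exchanged. It shows that the scheme
$$Z=\{(X,[Y])\in\mathbb S^n\times\mathbb P\ :\ XY\text{ is a scalar matrix}\}$$
is irreducible of dimension $e$ and smooth in codimension one. The projection $Z\to\mathbb S^n$ is proper with image $\mathcal L^{-1}$. Its scheme-theoretic fibers are linear spaces, and the fiber over an invertible matrix is at most one point.

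The positive-dimensional fibers fill a proper closed subset of $Z$. So they lie over a set of dimension at most $e-2$. Away from that set the projection is a closed immersion. This proves the first claim. The second follows from Serre's criterion. ☐

**Lemma 9.** *Suppose that $c<n$ and $N_{c+1}\ge e$. For every form $g$ of degree $n-c$ on $\mathcal L$, the function $g/f$ lies in the degree $c$ part of the normalization of $R_{\mathcal L}$.*

*Proof.* The minors of size $n-c$ have no common zero in $\mathbb P$. Hence $g$ satisfies a homogeneous monic equation over the algebra they generate. Divide this equation by the appropriate power of $f$ and use Jacobi's identity. Finally, the fraction field of $R_{\mathcal L}$ is $\mathbb C(\mathcal L)$. ☐

To decide whether $g/f$ lies in $R_{\mathcal L}$, we restrict to the hypersurface $\Sigma_1$. Let
$$K=\{([Y],[v])\in\mathbb P\times\mathbb P^{n-1}:Yv=0\},$$
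with projection $\rho:K\to\Sigma_1$. Let $\mathcal I$ be the ideal sheaf on $\mathbb P$ generated by the entries of $\operatorname{adj}Y$. Put $\mathcal F_a=\mathcal I^a(a(n-1))$ for $a\ge0$.

**Lemma 10.** *Let $e\ge2$.*

*(a) For $q\ge0$ and $p\ge1$, the sheaves $\mathcal O_K(q,p)$ and $\rho_*\mathcal O_K(q,p)$ have no higher cohomology. Every section is the restriction of a form of bidegree $(q,p)$. This form is unique if $q=0$ and $p<e$.*

*(b) On $\mathbb P\setminus\Sigma_3$, for $a\ge2$, there is an exact sequence*
$$0\longrightarrow\mathcal F_{a-2}(n-2)\xrightarrow{\ f\ }\mathcal F_a\longrightarrow\rho_*\mathcal O_K(0,2a)\longrightarrow0 . \tag{9}$$
*For a form $F$ of degree $a$, the second map sends $F(\operatorname{adj}Y)$ to $F(vv^T)$. The same holds for $a=1$, with $\mathcal O(-1)$ as the first term.*

*Proof.* The local form of $Y$ shows that $K$ is smooth of dimension $e-2$. So it is a complete intersection of $n$ divisors of bidegree $(1,1)$. The $i$-th term of the twisted Koszul resolution is a sum of copies of $\mathcal O(q-i,p-i)$, for $0\le i\le n$.

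Since $p-i>-n$, higher cohomology of this term can occur only in degree $e-1$, and only when $q+e\le i\le p$. In particular, it occurs only in degrees less than $i$. This gives the vanishing on $K$ and the surjectivity of restriction. If $q=0$ and $p<e$, then the terms with $i\ge1$ have no cohomology at all, which gives uniqueness. Taking $q$ large shows that the higher direct images under $\rho$ vanish. This proves (a).

By (a), the forms of degree $2a$ in $v$ generate $\rho_*\mathcal O_K(0,2a)$. At points of corank one, $\operatorname{adj}Y$ is a nonzero multiple of $vv^T$. Thus $\rho_*\mathcal O_K(0,2a)$ and $\mathcal I^a\mathcal O_{\Sigma_1}(a(n-1))$ are torsion-free quotients of the same free sheaf on the reduced scheme $\Sigma_1$, and they agree generically. Hence they are isomorphic.

It remains to identify the kernel $\mathcal I^a\cap(f)$. At points of corank at most one, $\mathcal I$ is the unit ideal. At a point of corank two, $\mathcal I=(z_1,z_2,z_3)$ and $(f)=(z_1z_3-z_2^2)$ in local coordinates. So the kernel is $f\mathcal I^{a-2}$ for $a\ge2$, and it is $(f)$ for $a=1$. ☐

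**Proposition 11.** *If $k\le3$ or $e\le5$, then $R_{\mathcal L}$ is Cohen–Macaulay.*

*Proof.* For $k\le3$ we follow the description in [20, §2.2]. The ideal $I'$ generated by the entries of $\operatorname{adj}X$ is prime and Cohen–Macaulay of codimension three; see [13]. The condition $\operatorname{adj}X\in\mathcal L$ is given by $k$ general linear combinations of these entries.

Outside $V(I')$, Bertini's Theorem shows that they define a smooth scheme of codimension $k$ with no component in $\{\det X=0\}$. For $k=3$ they also generate $I'$ at a general point of $V(I')$. So they define a reduced complete intersection. Its ideal is $J_{\mathcal L}$ for $k\le2$ and $J_{\mathcal L}\cap I'$ for $k=3$. In the last case we use that linkage preserves the Cohen–Macaulay property [18].

The case $e=1$ is trivial, so let $2\le e\le5$. We first show that the minors of $Y$ of size $n-2$ span $\mathbb C[\mathcal L]_{n-2}$. It suffices to give one example with $e=5$. Take the Hankel matrix $(h_{i+j-1})$ in which $h_{n-2},\dots,h_{n+2}$ are variables and the other $h_i$ are zero.

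The ideal of minors of a given size of a Hankel matrix depends only on its sequence of entries, provided the matrix has minors of that size [5]. We may therefore use the format $(n-2)\times(n+2)$. This is a band matrix in five variables. Its $\binom{n+2}{4}$ maximal minors have distinct lexicographic leading monomials, so they span all forms of degree $n-2$.

Let $E_a$ be the span of the products of $a$ entries of $\operatorname{adj}Y$, so that $E_a\cong(R_{\mathcal L})_a$. By Jacobi's identity we now have $f\cdot\mathbb C[\mathcal L]_{n-2}\subseteq E_2$. Also $f\in\mathbb C[\mathcal L]_1E_1$. Since $\Sigma_3$ is empty, induction on $a$ with Lemma 10 gives
$$H^0(\mathcal F_a(q))=\mathbb C[\mathcal L]_q\cdot E_a,\qquad H^i(\mathcal F_a(q))=0\qquad(a,q\ge0,\ i>0).$$

Let $\widetilde{\mathbb P}$ be the blow-up of $\mathbb P$ along the smooth, possibly empty, locus $\Sigma_2$. The adjugate defines a birational morphism $\phi:\widetilde{\mathbb P}\to\operatorname{Proj}R_{\mathcal L}$. For $a\ge0$, the cohomology of $\phi^*\mathcal O(a)$ is that of $\mathcal F_a$. Hence $R_{\mathcal L}$ is the full section ring, $\phi_*\mathcal O=\mathcal O$, and $R^i\phi_*\mathcal O=0$ for $i>0$.

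For $a<0$, the Kawamata–Viehweg theorem gives $H^i(\phi^*\mathcal O(a))=0$ for $i<e-1$. Thus all intermediate cohomology of the sheaves $\mathcal O(a)$ on $\operatorname{Proj}R_{\mathcal L}$ vanishes, and $R_{\mathcal L}$ is Cohen–Macaulay. ☐

**Proposition 12.** *If $e=6$ and $n\ge4$, then $g/f\notin R_{\mathcal L}$ for some form $g$ of degree $n-2$, and $R_{\mathcal L}$ is not normal. If $e=7$ and $n$ is large, then $R_{\mathcal L}$ is not Cohen–Macaulay.*

*Proof.* Let $e=6$, and suppose that $g/f=F(Y^{-1})$ for a quadratic form $F$. Then $F(\operatorname{adj}Y)=fg$, so $F(vv^T)$ vanishes on $K$. By the uniqueness in Lemma 10(a), it vanishes identically. Hence $F$ is a linear combination of $2\times2$ minors, and $g$ is a linear combination of the minors of $Y$ of size $n-2$.

The $2\times2$ minors of a generic symmetric matrix span a space of dimension $n^2(n^2-1)/12$. The forms $g$ make up a space of dimension $\binom{n+3}{5}$. The second number minus the first is $n(n^2-1)(n-2)(n-3)/120>0$. Together with Lemma 9, this proves the first claim.

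Now let $e=7$ and $n\ge10$. For fixed $v\neq0$, the condition that $\{Y\in\mathcal L:Yv=0\}$ has dimension at least two has codimension $2(n-5)>n-1$. So for generic $\mathcal L$ it holds for no $v$. Thus the projection $Z\to\mathbb S^n$ in Lemma 8 is a closed immersion away from $X=0$. It follows that $\operatorname{Proj}R_{\mathcal L}$ is the blow-up of $\mathbb P$ along $\mathcal I$.

The direct image of $\mathcal O(2)$ on $\mathbb P$ is $\mathcal J(2n-2)$, where $\mathcal J$ is an ideal sheaf between $\mathcal I^2$ and its integral closure. Suppose that $R_{\mathcal L}$ is Cohen–Macaulay. Then $H^1(\mathcal J(2n-2))=0$, by the Leray spectral sequence.

By the Harris–Tu formula [11], the set $\Sigma_3$ consists of $n^2(n^2-1)(n^2-4)/360$ points. Away from them we have $f\in\mathcal I^2=\mathcal J$. At each of them, $f$ has order three and every element of $\mathcal J$ has order at least four. So $(\mathcal J+(f))/\mathcal J$ has finite length at least $|\Sigma_3|$. The vanishing of $H^1$ and the sequence (9) now give
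$$|\Sigma_3|\ \le\ h^0\big((\mathcal J+(f))(2n-2)\big)\ \le\ h^0(\mathbb P\setminus\Sigma_3,\mathcal F_2)\ \le\ \binom{n+4}{6}+\binom{n+3}{4}.$$
In the last step, sections of line bundles extend across $\Sigma_3\subset\mathbb P$ and $\rho^{-1}(\Sigma_3)\subset K$, which have codimension six and three. The left side grows like $n^6/360$ and the right side like $n^6/720$. This is a contradiction for large $n$. ☐

When $e$ is large, we find the singularity of the case $e=6$ at a special point of the sheet.

**Proposition 13.** *Let $k\ge4$, and let $m$ be the largest integer with $N_m\le k+6$. If $n-m\ge25$ and $N_{n-m}>m$, then $R_{\mathcal L}$ is not normal.*

*Proof.* We have $m\ge4$, and $\delta=k+6-N_m$ satisfies $0\le\delta\le m$. Identify $\mathbb S^m$ with the lower right block of $\mathbb S^n$. We first show that, after a congruence,

1. $\mathcal L'=\mathcal L\cap\mathbb S^m$ is a generic six-dimensional subspace of $\mathbb S^m$;
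2. $\mathcal L$ contains a matrix $\operatorname{diag}(Y_1,Y_3)$ with $Y_1\in\mathbb S^{n-m}$ invertible.

Let $\mathcal T$ be the smooth irreducible variety of linear maps $\Phi:\mathbb S^n\to\mathbb C^k$ whose restriction to $\mathbb S^m$ has a six-dimensional kernel $\mathcal L'$. The cokernel of this restriction is $\mathbb C^\delta$. For general $\Phi\in\mathcal T$, the induced map $\mathbb S^{n-m}\to\mathbb C^\delta$ is general. Since $N_{n-m}>\delta$, its kernel contains an invertible matrix. So $\ker\Phi$ has both properties. It therefore suffices to show that the congruence action $GL_n\times\mathcal T\to\operatorname{Hom}(\mathbb S^n,\mathbb C^k)$ is dominant.

The normal space of $\mathcal T$ is $\operatorname{Hom}(\mathcal L',\mathbb C^\delta)$. On the upper right block $B$, the map $\Phi$ induces $\delta$ functionals $\operatorname{tr}(T_sB)$, where the $m\times(n-m)$ matrices $T_s$ are arbitrary. An infinitesimal congruence with upper right block $\eta$ gives the normal vector $Y'\mapsto(\operatorname{tr}(T_s\eta Y'))_s$. These vectors fill the normal space if the $6\delta$ matrices $E_iT_s$ are linearly independent, where $E_1,\dots,E_6$ is a basis of $\mathcal L'$. One example of this suffices.

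If $m\ge6$, let $E_i$ be the diagonal projection onto the coordinates congruent to $i$ modulo six. Choose $\lfloor m/6\rfloor$ disjoint groups of six consecutive coordinates. Let each $T_s$ have a single nonzero column, equal to the indicator vector of a group. There are $\lfloor m/6\rfloor(n-m)\ge m\ge\delta$ such matrices. For distinct choices, the products $E_iT_s$ are distinct matrix units. If $m\le5$, let the $T_s$ consist of copies of $I_m$ in disjoint sets of columns. This uses at most 25 columns. So properties 1 and 2 may be assumed.

Put $X_0=\operatorname{diag}(Y_1^{-1},0)$. It is a limit of inverses of the matrices $\operatorname{diag}(Y_1,Y_3+Y')$ with $Y'\in\mathcal L'$, so it lies in $\mathcal L^{-1}$. We show that $\mathcal L^{-1}$ is not normal at $X_0$.

For $X$ near $X_0$, put $X'=X_{22}-X_{21}X_{11}^{-1}X_{12}$ and $Q=(-X_{21}X_{11}^{-1}\mid I_m)$, in block notation. If $X$ is invertible, then
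$$X^{-1}=\operatorname{diag}(X_{11}^{-1},0)+Q^TX'^{-1}Q .$$
Choose a linear map $\Phi_0:\mathbb S^n\to\mathbb C^{N_m-6}$ that vanishes on $\mathcal L$ and is surjective on $\mathbb S^m$. Consider the equation
$$\Phi_0\big(\operatorname{diag}(X_{11}^{-1},0)+Q^TY'Q\big)=0$$
in the unknown $Y'\in\mathbb S^m$. Its solutions are $E_0+E(y)$, where $E(y)=\sum_{i=1}^6y_iE_i$. Here $E_0,\dots,E_6$ are functions of $(X_{11},X_{12})$ that are regular near $X_0$. At $X_0$, the matrices $E_1,\dots,E_6$ form a basis of $\mathcal L'$, and we can take $E_0=Y_3$.

The equation $X'^{-1}=E_0+E(y)$ defines $y_1,\dots,y_6$ as regular functions on the invertible part of $\mathcal L^{-1}$ near $X_0$. Moreover, the matrix
$$E(y)^{-1}=(I-X'E_0)^{-1}X'$$
is regular at $X_0$. Let $g$ be the form of degree $m-2$ that Proposition 12 provides for $\mathcal L'$, and put $h=g(y)/\det E(y)$.

Let $\mathcal O$ be the local ring of $\mathbb S^n$ at $X_0$, and regard $y$ for a moment as a vector of indeterminates. At $X_0$, the minors of $E(y)$ of size $m-2$ have no common zero $y\ne0$. By Nakayama's Lemma, $\mathcal O[y]$ is finite over the $\mathcal O$-algebra they generate. As in Lemma 9, it follows that $h$ is integral over the local ring of $\mathcal L^{-1}$ at $X_0$.

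Suppose that $h$ is regular at $X_0$. Pull it back along the map
$$X''\ \longmapsto\ \operatorname{diag}\big(Y_1^{-1},\,(I+X''Y_3)^{-1}X''\big).$$
This map sends a neighborhood of $0$ in $\mathcal L'^{-1}$ into $\mathcal L^{-1}$, and it sends $0$ to $X_0$. The pullback of $h$ is the function $g/\det$ on $\mathcal L'$. It would be homogeneous and regular at the vertex of $\mathcal L'^{-1}$, and hence an element of $R_{\mathcal L'}$. This contradicts the choice of $g$. ☐

**Theorem 14.** *Let $n$ be sufficiently large, and let $\mathcal L\subset\mathbb S^n$ be generic of dimension $e$ and codimension $k$. Then $R_{\mathcal L}$ is Cohen–Macaulay if and only if $e\le5$ or $k\le3$. In these cases it is normal. In all other cases, except possibly $e=7$, it is not normal.*

*Proof.* By Lemma 8 and Propositions 11 and 12, it remains to show that $R_{\mathcal L}$ is not normal when $e\ge8$ and $k\ge4$.

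First let $e>n^{8/5}$. With $m$ as in Proposition 13, we have $e\le N-N_m+6\le n(n-m)+6$. So $n-m\ge n^{3/5}-1$, and that proposition applies for large $n$.

Now let $8\le e\le n^{8/5}$. Define $c$ by $N_c<e\le N_{c+1}$. Then $3\le c\le2n^{4/5}$ and $e-1\ge2c+1$. If $R_{\mathcal L}$ were normal, Lemma 9 would give
$$\binom{n-c+e-1}{e-1}\ \le\ \dim(R_{\mathcal L})_c\ \le\ N^c\ \le\ n^{2c}.$$
For $c<29$, the left side is at least a positive constant times $n^{2c+1}$. For $c\ge29$ we have $e-1\ge N_c\ge15c$, so the left side is at least
$$\Big(\frac{n}{15c}\Big)^{15c}\ \ge\ \Big(\frac{n^3}{30^{15}}\Big)^{c}.$$
In both cases the inequality fails for large $n$. ☐

**Corollary 15.** *For large $n$, the central sheet of the program (1) with generic $A_1,\dots,A_d,C$ is Cohen–Macaulay if and only if $d\le4$ or $d\ge\binom{n+1}{2}-4$.*

We have not determined the minimal generators of $J_{\mathcal L}$ for generic $\mathcal L$, nor the complete list of Cohen–Macaulay cases for small $n$.
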